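# Quantifying the Cancellation of Errors in Misspecified Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) explains an observed policy by a reward function, relative to an assumed discount factor and transition function. Skalse and Abate showed that an arbitrarily small error in either parameter can put the learnt reward far from the true one. However, a learner with a wrong parameter uses it twice: once to infer the reward, and again to evaluate policies. In this paper, we ask whether the two errors cancel. We show that they largely do. The learner's normalised evaluation of *every* policy differs from the demonstrator's by an amount proportional to the misspecification, uniformly over all reward functions. For the Boltzmann-rational and maximal causal entropy models, we determine the worst-case error up to absolute constants. The two models have the same worst-case sensitivity to the discount. Their sensitivities to the transition function grow as $\sqrt H$ and $H$ respectively, where $H$ is the horizon, and only the former can be bounded in terms of the number of states. In the worst case, no choice of reward function improves on Boltzmann-rational IRL by more than a constant factor.

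## 1 Introduction

Inverse reinforcement learning (IRL) seeks a reward function that accounts for the behaviour of a demonstrator (Ng & Russell, 2000). When the purpose is preference elicitation, the reward is a means of predicting which policies the demonstrator would prefer. It makes such predictions only in combination with a discount factor $\gamma$ and a transition function $\tau$, and these are rarely known exactly.

Skalse & Abate (2024a, Theorems 4 and 5) proved a discouraging result about this situation. Suppose that the learner assumes the discount $\gamma_1$, that the demonstrator uses $\gamma_2\neq\gamma_1$, and that the learnt and true rewards are compared under some $\gamma_3$. For the standard behavioural models and any non-trivial dynamics, no error bound below $0.5$ can then be guaranteed, on a scale from $0$ to $1$. This holds however close $\gamma_1$ is to $\gamma_2$, and likewise for $\tau$.

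These theorems allow any $\gamma_3$, but they apply the *same* $\gamma_3$ to both rewards. A natural comparison is therefore left out. The demonstrator ranks policies using the true reward and $\gamma_2$, whereas the learner ranks them using the learnt reward and $\gamma_1$. Similarly, a learner with an imperfect simulator will fit a reward in that simulator and then select a policy in the same simulator. Does the error in the reward make up for the error in the parameter? Equivalently, must two agents with the same behaviour and nearly the same parameters have nearly the same preferences?

In this paper, we show that they must, for a class of behavioural models that contains Boltzmann-rationality and maximal causal entropy (MCE). We assume nothing about the rewards, or about how the learner chooses among those that fit the data. This is a guarantee that a learner who was simply told the true reward would not have. We also give matching lower bounds, identify the quantity that governs the discount sensitivity of Boltzmann-rational IRL in each environment, and determine which models tolerate transition errors at arbitrarily long horizons. The last result separates the Boltzmann-rational and MCE models, even though they have exactly the same invariances.

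### 1.1 Related Work

Skalse & Abate (2023; 2024a; 2024b) compare two rewards within one environment, and obtain negative results for misspecified $\gamma$ and $\tau$. Bhamidipaty et al. (2026) study how changing the transition model can invert the ordering of policies. In our setting, the reward and the environment change together, and are linked by the observed policy.

There are positive results for bounded rewards. Viano et al. (2021) bound the loss of the policy learnt by MCE IRL by $\gamma\|R\|_\infty(1-\gamma)^{-2}$ times the $\ell^1$-error in the dynamics. Schlaginhaufen & Kamgarpour (2024) prove local transfer guarantees for regularised optimal policies, given a compact reward class and an exploration assumption. These bounds concern one policy, and depend on the magnitude of the rewards, which can be arbitrarily larger than the difference between the best and the worst policy. Ours concern all policies, and are relative to that difference.

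Our starting point is the known fact that the advantage function can be read off the policy and used as a reward (Fu et al., 2018; Cao et al., 2021; van der Laan et al., 2026). It is also known that a modified reward can reproduce the *optimal* policy under a wrong discount or model (Pitis, 2019; Gros & Zanon, 2020; Kordabad et al., 2022). We are not aware of earlier bounds for the rest of the ordering.

Among our tools, the value-difference identities are versions of the simulation lemma (Kearns & Singh, 2002). The dependence on the number of states in Theorem 4 comes from classical entrywise perturbation theory (O'Cinneide, 1993; Solan, 2003). The $\sqrt H$ bound uses an entropy analogue of the total variance argument of Azar et al. (2013).

### 1.2 Preliminaries

We consider finite sets of states $\mathcal S$ and actions $\mathcal A$, with $|\mathcal A|\ge2$, and an initial distribution $\mu_0$. An *environment* is a pair $M=(\tau,\gamma)$, where $\tau$ is a transition function under which every state is reachable from $\mu_0$, and $\gamma\in(0,1)$. Its *horizon* is $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. For a reward $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, the evaluation function is
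$$J_{R,M}(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1}).$$
For $v:\mathcal S\to\mathbb R$, we write $\mu_0v=\sum_s\mu_0(s)v(s)$ and $\tau v(s,a)=\sum_{s'}\tau(s'|s,a)v(s')$.

We measure misspecification in relative terms. For discount factors, let
$$\delta(\gamma_1,\gamma_2)=\Big|\log\frac{\gamma_1}{1-\gamma_1}-\log\frac{\gamma_2}{1-\gamma_2}\Big|,$$
which is roughly the relative error in the horizon. For transition functions, let $\delta(\tau_1,\tau_2)$ be the least $\delta$ such that $e^{-\delta}\tau_2\le\tau_1\le e^{\delta}\tau_2$ entrywise. Index 1 refers to the learner, and index 2 to the demonstrator.

## 2 Theoretical Framework

In this section, we explain how to compare preferences across environments, and introduce the behavioural models and the measures of depth that appear in our results. All proofs are in Appendix B.

### 2.1 Defining the Error in the Inferred Preferences

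For an evaluation function $J_i$, let $N_i=\max J_i-\min J_i$ and $U_i=(J_i-\min J_i)/N_i$. If $N_i=0$, let $U_i=1/2$.

**Definition 1.** The *distance* and the *regret* between $J_1$ and $J_2$ are
$$D(J_1,J_2)=\max_\pi|U_1(\pi)-U_2(\pi)|,$$
$$\mathrm{Reg}(J_1,J_2)=\max\{U_2(\pi)-U_2(\pi'):J_1(\pi')\ge J_1(\pi)\}.$$

The regret is the largest normalised loss that the demonstrator can suffer from a change of policy that the learner accepts. Clearly $\mathrm{Reg}\le2D$. Our upper bounds are stated for $D$ and our worst-case lower bounds for $\mathrm{Reg}$, so each applies to both quantities.

Within one environment, $D$ is bilipschitz equivalent to the STARC metric (Skalse et al., 2024) used by Skalse & Abate (2024a). Indeed, the range of $U_1-U_2$ lies between $D$ and $2D$, and the range of $J$ is a norm on rewards modulo the trivial ones. Unlike STARC, $D$ is also defined across environments.

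**Definition 2.** A *behavioural model* $f$ assigns a policy $f_M(R)$ to each environment and reward. Its *error* is
$$\mathrm{Err}_f(M_1,M_2)=\sup\{D(J_{R_1,M_1},J_{R_2,M_2}):f_{M_1}(R_1)=f_{M_2}(R_2)\}.$$

The supremum covers every true reward $R_2$, and every reward $R_1$ to which the learner could converge.

### 2.2 Recursive Behavioural Models

**Definition 3.** A *backup* is a monotone function $B:\mathbb R^{\mathcal A}\to\mathbb R$ with $B(0)=0$ and $B(q+c)=B(q)+c$ for constants $c$. The *recursive model* with backup $B$ and parameter $\beta>0$ returns $\pi(a|s)\propto e^{\beta Q(s,a)}$, where
$$Q(s,a)=\mathbb E_{s'\sim\tau(s,a)}[R(s,a,s')+\gamma V(s')],\qquad V(s)=B(Q(s,\cdot)).$$
We call $Q-V$ the *advantage* of $R$. A function $A:\mathcal S\times\mathcal A\to\mathbb R$ is *centred* if $B(A(s,\cdot))=0$ for all $s$.

Every backup satisfies $\min\le B\le\max$ and is non-expansive, so these equations have a unique solution (Littman & Szepesvári, 1996). The Boltzmann-rational model has $B=\max$. The MCE model with weight $\alpha$ (Ziebart, 2010) has $\beta=1/\alpha$ and $B(q)=\alpha\log(|\mathcal A|^{-1}\sum_ae^{q_a/\alpha})$. The factor $|\mathcal A|^{-1}$ only shifts $Q$ by a constant.

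**Lemma 1.** *Let $f$ be recursive. Advantages are centred, and a centred function, used as a reward, is its own advantage in every environment. We have $f_{M_1}(R_1)=f_{M_2}(R_2)$ if and only if the two advantages are the same function $A$, and in that case each $J_{R_i,M_i}-J_{A,M_i}$ is constant. Consequently,*
$$\mathrm{Err}_f(M_1,M_2)=\sup_{A\text{ centred}}D(J_{A,M_1},J_{A,M_2}).$$

Thus the learner can always fit the data. Moreover, $\mathrm{Err}_f$ is a pseudometric, so simultaneous errors in $\gamma$ and $\tau$ can be bounded one at a time. In the two standard models, a wrong $\beta$ or $\alpha$ merely rescales $A$, and adds no error.

### 2.3 The Depth of an Environment

**Definition 4.** Let $T_s$ be the first time $t\ge0$ at which $s_t=s$, and let $p(M)=\min_s\max_\pi\mathbb E^\pi[\gamma^{T_s}]$. The *depth* of $M$ is $L(M)=1+\log(1/p(M))$.

A function $w:\mathcal S\to[0,\infty)$ is *excessive* if $w(s)\ge\gamma\,\tau w(s,a)$ for all $s,a$. The *effective depth* of $M$ is
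$$\Lambda(M)=\max\Big\{(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tw(s_t)\ :\ \pi\text{ a policy},\ w\text{ excessive},\ \mu_0w=1\Big\}.$$

Intuitively, $L$ counts how many horizons it takes to reach the most remote state. If each state can be reached with certainty in $k$ steps, then $L\le1+k\log(1/\gamma)\approx1+k/H$. An excessive function describes how much is at stake from each state onwards, and $\Lambda$ counts for how many horizons the stakes can be deferred.

**Lemma 2.** *Every excessive $w$ satisfies $w\le\mu_0w/p(M)$. Moreover, $1\le\Lambda(M)\le\min(|\mathcal S|,L(M))$.*

## 3 Misspecification Robustness

We first treat the discount factor, then the transition function, and finally show that the resulting rates cannot be improved.

### 3.1 Misspecified Discount Factors

**Theorem 1.** *Let $f$ be recursive, let $M_i=(\tau,\gamma_i)$, and let $\delta=\delta(\gamma_1,\gamma_2)$. If $\Lambda$ is the effective depth of the environment with the larger discount, then*
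$$\mathrm{Err}_f(M_1,M_2)\le2(e^\delta-1)\Lambda.$$

In an environment that can be crossed within a few horizons, the error is therefore $O(\delta)$, whatever the horizon and the number of states. This includes the nearly trivial rewards on which the negative results of Skalse & Abate (2024a) rest.

One might suspect that $\Lambda$ is an artefact of the proof. Our next result shows that it gives the right order of magnitude in *every* environment in which it is large.

**Theorem 2.** *Let $f$ be the Boltzmann-rational model, and let $M=(\tau,\gamma)$ be any environment. As $\gamma'\uparrow\gamma$, every limit point of*
$$\frac{\mathrm{Err}_f((\tau,\gamma'),M)}{\delta(\gamma',\gamma)}$$
*lies between $(\Lambda(M)-13)/8$ and $2\Lambda(M)$.*

Hence Boltzmann-rational IRL has bounded sensitivity to the discount over a family of environments if and only if that family has bounded effective depth. Some additive constant is needed, since a one-state environment has $\Lambda=1$ and no error.

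### 3.2 Misspecified Transition Functions

In this section, $M_i=(\tau_i,\gamma)$ and $\delta=\delta(\tau_1,\tau_2)$.

**Theorem 3.** *If $f$ is recursive, then*
$$\mathrm{Err}_f(M_1,M_2)\le3(e^\delta-1)H\Lambda(M_2),$$
$$\mathrm{Err}_f(M_1,M_2)\le\frac{2H}{p(M_2)}\max_{s,a}\|\tau_1(s,a)-\tau_2(s,a)\|_1.$$

The second bound shows that the error vanishes as $\tau_1\to\tau_2$, even if the supports differ. Both bounds are linear in the horizon. For the Boltzmann-rational model, we can do much better.

**Theorem 4.** *Let $f$ be recursive with $B=\max$ or $B=\min$, and let $L=\max(L(M_1),L(M_2))$. Then*
$$\mathrm{Err}_f(M_1,M_2)\le\min\big(4\delta|\mathcal S|,\ 2\delta L\sqrt H\big).$$

The first term does not involve the horizon at all. No other recursive model has a guarantee of this kind.

**Theorem 5.** *Let $f$ be recursive with $B\notin\{\max,\min\}$. There are transition functions on three states, with $\delta(\tau_1,\tau_2)$ arbitrarily small, such that $\mathrm{Err}_f(M_1,M_2)=1$ for all $\gamma$ close enough to $1$. For a suitable true reward, the best policy for the learner is the worst policy for the demonstrator.*

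This applies to the MCE model for every $\alpha>0$. Appendix A gives the intuition for the difference.

### 3.3 Matching Lower Bounds

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $n,L\ge8$, $\delta\in(0,1]$, $\gamma_1\in[1/2,1)$, and $H=1/(1-\gamma_1)$. For each statement below, there are environments $M_1,M_2$ with at most $n$ states and depth at most $L$, and a reward $R_2$, that satisfy it. Here $J_i=J_{R_i,M_i}$.*

1. *We have $\tau_1=\tau_2$ and $\delta(\gamma_1,\gamma_2)\le\delta$, and every reward $R_1$ has*
$$\mathrm{Reg}(J_1,J_2)\ge c\min\big(1,\ \delta\min(n,L)\big).$$
2. *We have $\gamma_1=\gamma_2$ and $\delta(\tau_1,\tau_2)\le\delta$, and every reward $R_1$ has*
$$\mathrm{Reg}(J_1,J_2)\ge c\min\big(1,\ \delta\min(n,L\sqrt H)\big).$$
3. *We have $\gamma_1=\gamma_2$ and $\delta(\tau_1,\tau_2)\le\delta$, and every $R_1$ whose MCE policy in $M_1$ equals that of $R_2$ in $M_2$ has*
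$$\mathrm{Reg}(J_1,J_2)\ge c\min\big(1,\ \delta H\min(n,L)\big).$$

Combining this with Lemma 2 and Theorems 1, 3 and 4 gives the following.

**Corollary 1.** *For parameters as in Theorem 6, the worst-case error and the worst-case regret are as follows, up to absolute constants and truncation at $1$.*

| | Misspecified $\gamma$ | Misspecified $\tau$ |
|---|---|---|
| Boltzmann-rational | $\delta\min(n,L)$ | $\delta\min(n,L\sqrt H)$ |
| MCE | $\delta\min(n,L)$ | $\delta H\min(n,L)$ |

Note that parts 1 and 2 place no condition on $R_1$. A designer who knew $R_2$ and $M_2$, and who tailored a reward for use in $M_1$, would have the same worst-case rates as Boltzmann-rational IRL. Note also that no better algorithm can improve the rate for an MCE demonstrator whose dynamics are only known to within $\delta$. The pairs $(R_1,M_1)$ and $(R_2,M_2)$ produce the same policy, so any estimate based on that policy is at distance at least $D(J_1,J_2)/2$ from one of them.

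Finally, Skalse & Abate (2024a) ask whether hyperbolic discounting admits an analogue of their negative result, and they later proved non-identifiability results for such agents (Skalse & Abate, 2024c). The classical preference reversal (Strotz, 1955) shows that cancellation does not help in this case.

**Proposition 1.** *Let the demonstrator weight the reward at time $t$ by $d(t)>0$, where $d(k+1)/d(k)\ne d(k+2)/d(k+1)$ for some $k\ge1$. There are a deterministic $\tau$ and a true reward, with evaluation function $J_2$, such that $\mathrm{Reg}(J_{R_1,(\tau,\gamma)},J_2)\ge1/2$ for all $R_1$ and $\gamma$.*

A reward can thus compensate for a small error in the rate of discounting, but not, in general, for a small error in its form.

## 4 Discussion

We have shown that IRL recovers the demonstrator's preferences over policies continuously as the misspecification of $\gamma$ or $\tau$ goes to zero, and we have found the worst-case rates for the two standard stochastic models.

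These results are consistent with those of Skalse & Abate (2024a), and they locate the danger that those results describe. It arises when a reward is separated from the parameters that accompany it. Their comparison is the relevant one if we wish to transfer a reward to a new environment, or if we regard the demonstrator's parameters as mistakes to be corrected. Ours is the relevant one if the demonstrator's parameters define its preferences, and our own model is imperfect. In that case, a learnt reward should be refitted whenever the model is updated.

Several limitations remain. We assume that the policy is observed exactly and that the form of the backup is correct, so the sensitivity to policy perturbations found by Skalse & Abate (2024a, Theorem 3) is unaffected. We do not cover the optimality model, which fails to determine the policy ordering even when correctly specified. Our bounds for $\tau$ are tight only in the worst case over environments, and an analogue of Theorem 2 for transition functions remains open.

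## A Why Do the Errors Cancel?

Suppose that an agent has a single decision to make. It may pay $\theta$ now, and then receive $1$ in the next step with probability $q$. This offer is worth $\gamma q-\theta$. If $\theta$ lies between $\gamma_1q_1$ and $\gamma_2q_2$, then a learner who is told the true reward has exactly the opposite preferences to the demonstrator. An IRL learner instead reads the net value $\gamma_2q_2-\theta$ off the policy, and makes no error.

More generally, the observed policy reveals the net value of each action. The wrong parameters are only used to work out how often each decision arises, and this is a much more stable calculation.

The sign of the advantage explains the difference between the two standard models. A Boltzmann-rational advantage is never positive, so every return is a sum of costs. An MCE advantage takes both signs. A loop may then have zero net reward under one transition function and a small positive reward per step under another, and this gain accumulates over the whole horizon. Such loops are a familiar hazard in reward shaping (Ng et al., 1999).

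## B Proofs

We begin with the supporting lemmas, and then follow the order of Section 3.

### B.1 Supporting Lemmas

**Proof of Lemma 1.** The advantage $A=Q-V$ is centred because $B$ commutes with adding constants. If a centred $A$ is used as the reward, then $Q=A$ and $V=0$ solve the equations of Definition 3 in every environment.

Two softmax policies agree exactly when the advantages differ by a constant in each state. Since both are centred, these constants are zero. Finally, $A(s,a)=\mathbb E[R(s,a,s')+\gamma V(s')]-V(s)$, so telescoping gives $J_{A,M}=J_{R,M}-\mu_0V$. ∎

**Proof of Lemma 2.** If $w$ is excessive, then $\gamma^tw(s_t)$ is a non-negative supermartingale under every policy. Hence, for every stopping time $T$,
$$\mathbb E[\gamma^Tw(s_T)]\le\mu_0w,\tag{1}$$
where the integrand is zero if $T=\infty$. Taking $T=T_s$ gives $w(s)\le\mu_0w/p$. The functions $w$ in Definition 4 therefore form a compact set, and the maximum is attained, with a deterministic policy. The choice $w=1$ shows that $\Lambda\ge1$.

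Now let $\mu_0w=1$. We have $(1-\gamma)\sum_t\gamma^t\mathbb P(s_t=s)\le\mathbb E[\gamma^{T_s}]$. By (1), each state thus contributes at most $1$ to $\Lambda$, so $\Lambda\le|\mathcal S|$.

We also have $\gamma^t\mathbb Ew(s_t)\le\min(1,\gamma^t/p)$. Hence $\Lambda\le F(\log(1/p))$, where $F(z)=(1-\gamma)\sum_t\min(1,\gamma^te^z)$. This function is continuous and piecewise smooth, and $F(0)=1$. Its derivative is $1-\gamma$ times a geometric series with ratio $\gamma$ and first term at most $1$. Thus $F(z)\le1+z$, and $\Lambda\le L$. ∎

**Lemma 3.** *If $|J_1(\pi)-J_2(\pi)|\le\xi\max(N_1,N_2)$ for all $\pi$, then $D(J_1,J_2)\le2\xi$.*

*Proof.* If $N_1=N_2=0$, then $D=0$. Otherwise, assume by symmetry that $N_2\ge N_1$. Since $J_1=(1-U_1)\min J_1+U_1\max J_1$, we have
$$N_2(U_2-U_1)=(J_2-J_1)-(1-U_1)(\min J_2-\min J_1)-U_1(\max J_2-\max J_1).$$
The right-hand side has absolute value at most $2\xi N_2$. ∎

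For the upper bounds, we fix a centred $A$ and a policy $\pi$, and put $J_i=J_{A,M_i}$. We write $P_i$ for the state transition matrix of $\pi$ in $M_i$, and $V_i$ for its ordinary value function under the reward $A$.

**Lemma 4.** *There is a function $w$, excessive in $M_2$, such that $\mu_0w=N_2$ and $|V_2|\le w$.*

*Proof.* Let $V^+$ and $V^-$ be the largest and smallest value functions for $A$ in $M_2$, and let $w=V^+-V^-$. Then $\mu_0w=N_2$. Subtracting the Bellman inequalities $V^+\ge A+\gamma_2\tau_2V^+$ and $V^-\le A+\gamma_2\tau_2V^-$ shows that $w$ is excessive.

Since $\min\le B\le\max$, each state has an action with $A\ge0$ and an action with $A\le0$. Hence both $0$ and $V_2$ lie between $V^-$ and $V^+$. ∎

### B.2 Misspecified Discount Factors

**Proof of Theorem 1.** By symmetry, let $\gamma_1<\gamma_2$. With $P=P_1=P_2$, the Bellman equations give
$$V_2-V_1=(\gamma_2-\gamma_1)(I-\gamma_1P)^{-1}PV_2.$$
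By Lemma 4 and the definition of $\Lambda$,
$$|J_2(\pi)-J_1(\pi)|\le\frac{\gamma_2-\gamma_1}{\gamma_2}\sum_{t\ge1}\gamma_2^t\,\mu_0P^tw\le\frac{\gamma_2-\gamma_1}{\gamma_2(1-\gamma_2)}\Lambda N_2.$$
The last fraction is at most $\frac{\gamma_2-\gamma_1}{\gamma_1(1-\gamma_2)}=e^\delta-1$. Lemmas 1 and 3 complete the proof. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, let $w$ and a deterministic $\pi$ attain $\Lambda=\Lambda(M)$, and let $v=w+1$. Then $v(s)-\gamma\tau v(s,a)\ge1-\gamma$ for all $s,a$. Define a cost by
$$c(s,a)=\begin{cases}v(s)-\gamma\tau v(s,a)&\text{if }a=\pi(s),\\0&\text{otherwise.}\end{cases}$$
The function $A=-c$ is centred for $B=\max$. For a policy $\sigma$, let $v^\sigma$ be its cost-to-go, and let $C(\sigma)=\mu_0v^\sigma$.

We have $c+\gamma\tau v\le v$, with equality exactly at the actions of $\pi$. Hence $v^\sigma\le v^\pi=v$ for every $\sigma$, and $C(\pi)=2$. Since the other inequalities are strict, $\pi$ also maximises the cost for all nearby discounts. For those discounts, $U(\sigma)=1-C(\sigma)/C(\pi)$.

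Let $\partial$ denote differentiation with respect to $\log(\gamma/(1-\gamma))$, with $c$ held fixed. Then
$$\partial C(\sigma)=(1-\gamma)\,\mathbb E^\sigma\sum_tt\gamma^tc(s_t,a_t)=(1-\gamma)\,\mathbb E^\sigma\sum_{t\ge1}\gamma^tv^\sigma(s_t).$$
In particular, $\partial C(\pi)=\Lambda+1-2(1-\gamma)\ge\Lambda-1\ge0$.

Now let $\sigma$ agree with $\pi$ where $w\le2$, and take another action elsewhere. It pays nothing until it is in a state with $w\le2$, and there $v^\sigma\le v\le3$. Thus $v^\sigma\le3$ everywhere, and $\partial C(\sigma)\le3$.

Let $T$ be the first time at which $w(s_T)>2$. Before $T$, the policy $\sigma$ pays at least $1-\gamma$ per step, so $C(\sigma)\ge1-\mathbb E\gamma^T\ge1/2$ by (1). Therefore
$$\partial U(\sigma)=\frac{C(\sigma)\,\partial C(\pi)}4-\frac{\partial C(\sigma)}2\ge\frac{\Lambda-1}8-\frac32=\frac{\Lambda-13}8.$$
By Lemma 1, the error is at least the absolute change in $U(\sigma)$ between the two discounts. ∎

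### B.3 Misspecified Transition Functions

**Proof of Theorem 3.** The Bellman equations give
$$V_1-V_2=\gamma(I-\gamma P_1)^{-1}(P_1-P_2)V_2.\tag{2}$$
Lemmas 2 and 4 give $|V_2|\le N_2/p(M_2)$. The second bound follows from (2) and Lemma 3.

For the first bound, let $\Lambda=\Lambda(M_2)$, $X=\gamma P_2$, and $\xi=(e^\delta-1)H\Lambda$. We may assume that $\xi\le1/3$, since $D\le1$.

For an excessive $u$, let $Gu$ be the optimal value function in $M_2$ for the state reward $u$. Then $Gu$ is excessive, $(I-X)^{-1}u\le Gu$, and $\mu_0Gu\le H\Lambda\,\mu_0u$. By induction,
$$\mu_0(I-X)^{-k}w\le(H\Lambda)^kN_2.\tag{3}$$

Entrywise, we have $|P_1-P_2|\le(e^\delta-1)P_2$, $P_1\le e^\delta P_2$, and $Xw\le w$. Hence (2) gives
$$|J_1(\pi)-J_2(\pi)|\le(e^\delta-1)\sum_{t\ge0}e^{\delta t}\mu_0X^tw=\sum_{k\ge0}(e^\delta-1)^{k+1}\mu_0(I-X)^{-(k+1)}X^kw.$$
The equality uses $e^{\delta t}=\sum_k\binom tk(e^\delta-1)^k$ and $\sum_t\binom tkX^t=(I-X)^{-(k+1)}X^k$, where all terms are non-negative. By (3), the sum is at most $N_2\,\xi/(1-\xi)\le\frac32\xi N_2$. Now apply Lemma 3. ∎

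**Proof of Theorem 4.** For these backups, $A$ has a constant sign. Let $c=|A|$ and $C_i=|J_i(\pi)|$. Some policy has zero cost, so $N_i$ is the largest expected cost in $M_i$, and $C_i\le N_i$.

*The first term.* The matrix-forest theorem (Chebotarev & Agaev, 2002) states that, for a stochastic matrix $P$ and $x>0$,
$$\big[(I+x(I-P))^{-1}\big]_{ss'}=F_{ss'}/F.$$
Here $F$ is the sum of $\prod_{i\to j}xP_{ij}$ over all rooted spanning forests, with edges directed towards the roots. The sum $F_{ss'}$ is restricted to forests in which $s'$ is the root of the tree containing $s$.

Take $x=\gamma/(1-\gamma)$, so that this matrix is $(1-\gamma)(I-\gamma P)^{-1}$. A forest has fewer than $|\mathcal S|$ edges. Replacing $P_2$ by $P_1$ therefore changes each entry by a factor between $e^{-2\delta|\mathcal S|}$ and $e^{2\delta|\mathcal S|}$. Since $c\ge0$, the same is true of the expected cost. Hence $|C_1-C_2|\le2\delta|\mathcal S|\max(C_1,C_2)$, and Lemma 3 applies.

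*The second term.* We may assume that $0<\delta\sqrt H\le1$. By symmetry and Lemma 3, it suffices to show that $C_2-C_1\le\delta L\sqrt H\,N_2$. This is trivial if $N_2=0$, so let $N_2>0$. All expectations below are taken in $M_2$.

Let $v=|V_2|$, and let $\zeta_t=\log(\tau_1/\tau_2)$, evaluated at the transition at time $t$. A change of measure and the inequality $1-e^z\le-z$ give
$$C_2-C_1=\mathbb E\sum_t\gamma^tc(s_t,a_t)\big(1-e^{\zeta_0+\dots+\zeta_{t-1}}\big)\le\sum_t\gamma^{t+1}\,\mathbb E[-\zeta_tv(s_{t+1})].\tag{4}$$

Condition on $(s_t,a_t)$, and write $\zeta=\zeta_t$, $Z=v(s_{t+1})$, $\bar Z=\mathbb EZ$, and $\mathrm{Ent}\,Z=\mathbb E[Z\log Z]-\bar Z\log\bar Z$. We use the entropy inequality and Hoeffding's lemma (Boucheron et al., 2013). For $Z\ge0$, $|\zeta|\le\delta$, bounded $Y$, and real $\lambda$, they state that
$$\mathbb E[YZ]\le\mathrm{Ent}\,Z+\bar Z\log\mathbb Ee^Y,\qquad\log\mathbb Ee^{\lambda\zeta}\le\lambda\mathbb E\zeta+\lambda^2\delta^2/2.$$
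Since $\mathbb Ee^\zeta=1$, the latter gives $-\mathbb E\zeta\le\delta^2/2$. Taking $Y=-\lambda\zeta$ with $\lambda=1/(\delta\sqrt H)\ge1$, we obtain
$$\mathbb E[-\zeta Z]\le\frac{\mathrm{Ent}\,Z}\lambda+\frac{(1+\lambda)\delta^2}2\bar Z\le\delta\sqrt H\Big(\mathrm{Ent}\,Z+\frac{\bar Z}H\Big).$$

Let $K=N_2/p(M_2)$, so that $v\le K$, and let $\psi(y)=y\log(eK/y)$, with $\psi(0)=0$. This function is concave and increasing on $[0,K]$. It satisfies $\mathrm{Ent}\,Z=\psi(\bar Z)-\mathbb E\psi(Z)$ and $\psi(\gamma y)=\gamma\psi(y)+\gamma y\log(1/\gamma)$. Since $1/H\le\log(1/\gamma)$, it follows that
$$\gamma\,\mathbb E[-\zeta Z]\le\delta\sqrt H\big(\psi(\gamma\bar Z)-\gamma\,\mathbb E\psi(Z)\big).$$

Now average over $a_t$. Because $c\ge0$, the average of $\gamma\bar Z$ is at most $v(s_t)$. By concavity and monotonicity, the average of $\psi(\gamma\bar Z)$ is at most $\psi(v(s_t))$. The resulting bound on (4) telescopes, which gives
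$$C_2-C_1\le\delta\sqrt H\,\mathbb E\psi(v(s_0))\le\delta\sqrt H\,\psi(N_2)=\delta\sqrt H\,L(M_2)N_2.\qquad∎$$

**Proof of Theorem 5.** Since $B\neq\max$, there is a vector $q^+$ with $B(q^+)=0$ and an entry $q^+(a^+)=u>0$. Since $B\ne\min$, there is a vector $q^-$ with $B(q^-)=0$ and an entry $q^-(a^-)=-v<0$.

Take three states $x,y,z$, with $z$ absorbing and $\mu_0$ uniform on $\{x,y\}$. Let $A$ equal $q^+$, $q^-$ and $0$ in these states respectively. Under $\tau_i$, the action $a^+$ in $x$ and the action $a^-$ in $y$ lead to $x$ with probability $\theta_i\in(0,1)$, and otherwise to $y$. All other actions lead to $z$. Choose $\theta_2<v/(u+v)<\theta_1$ as close together as desired.

Let $\pi^\circ$ take $a^+$ in $x$ and $a^-$ in $y$. As $\gamma\to1$, we have $(1-\gamma)J_i(\pi^\circ)\to\theta_iu-(1-\theta_i)v$. Thus $J_1(\pi^\circ)\to\infty$ and $J_2(\pi^\circ)\to-\infty$.

Every deterministic policy that differs from $\pi^\circ$ in $x$ or $y$ reaches $z$ in finite expected time, so its value stays bounded. The extreme values of $J_i$ are attained by deterministic policies. Hence $U_1(\pi^\circ)=1$ and $U_2(\pi^\circ)=0$ for all $\gamma$ close enough to $1$. ∎

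### B.4 Matching Lower Bounds

We use the following construction. In the initial state, the agent chooses one of two *routes*. Actions have no effect along a route, and a route ends either in a state $g$ or in an absorbing state $z$. Every action in $g$ leads to $z$. The reward $R_2$ is $1$ for one action in $g$, and $0$ elsewhere. Any further actions duplicate those described. Let $h_{ij}=\mathbb E[\gamma_i^{T_g}]>0$ when route $j$ is taken in $M_i$.

**Lemma 5.** *Suppose that $h_{11}=h_{12}$ and $h_{22}=(1-\kappa)h_{21}$, where $\kappa\in(0,1)$. Then $\mathrm{Reg}(J_1,J_2)\ge\kappa/6$ for every $R_1$.*

*Proof.* Let $(x,y)$ denote the policy that takes route 2 with probability $x$ and the rewarded action with probability $y$, with all other choices fixed. Then $U_2(x,y)=y(1-\kappa x)$. Since $h_{11}=h_{12}$, the function $J_1$ is affine in $(x,y)$, whatever $R_1$ is.

The change from $(0,y)$ to $(1/2,y+\kappa/3)$ therefore has the same effect on $J_1$ for every $y$. However, it raises $U_2$ by at least $\kappa/6$ if $y=0$, and lowers $U_2$ by $\kappa/6$ if $y=1-\kappa/3$. Whichever direction $J_1$ weakly prefers, one of these two cases gives the claimed regret. ∎

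**Proof of Theorem 6.** Write $\gamma=\gamma_1$ and $\eta=(1-\gamma)/\gamma\le1$. We use that $e^{-\delta}\le1-\delta/2$ on $(0,1]$, and that $1-e^{-x}\ge\min(1,x)/2$ for $x\ge0$.

*Part 1.* Choose $\gamma_2>\gamma_1$ with $\delta(\gamma_1,\gamma_2)=\delta$, and let $m=\lfloor\min(n,L)/2\rfloor$. Route 1 passes through $m$ states and then enters $g$. From each of them it advances with probability $\eta$, and otherwise stays put. Route 2 goes directly to $g$ with probability $2^{-m}$, and otherwise to $z$.

Each state on route 1 contributes the factor $\gamma_i\eta/(1-\gamma_i+\gamma_i\eta)$ to $h_{i1}$. This equals $1/2$ in $M_1$ and $1/(1+e^{-\delta})$ in $M_2$. Hence $h_{11}=h_{12}=\gamma2^{-m}$, and
$$1-\kappa=\big((1+e^{-\delta})/2\big)^m\le e^{-m\delta/4}.$$
There are $m+3\le n$ states. In both environments $p\ge2^{-m-1}$, so the depth is at most $m+2\le L$. Now apply Lemma 5.

*Part 2.* Let $m=\lfloor\min(n/5,\,L\sqrt H/4,\,1/\delta)\rfloor\ge1$ and $b=\delta/2$. Each route is a nearest-neighbour walk on its own copy of $\{-m,\dots,m\}$, started at $0$, with $m$ identified with $g$ and $-m$ with $z$. This uses $4m+1\le n$ states.

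In $M_1$, both walks are fair. In $M_2$, route 1 takes the steps $\pm1$ with probabilities $e^{\pm b}/(2\cosh b)$, and route 2 has the opposite bias. Thus $\delta(\tau_1,\tau_2)\le\delta$.

For a fair walk with exit time $T$, we have $\mathbb E[(\cosh\omega)^{-T};\text{ exit at }m]=1/(2\cosh m\omega)$. A path that exits at $m$ has likelihood ratio $e^{\pm mb}(\cosh b)^{-T}$ under the two biased walks. Define $\omega,\omega'>0$ by $\cosh\omega=1/\gamma$ and $\cosh\omega'=\cosh\omega\cosh b$. Then
$$h_{11}=h_{12}=\frac{\gamma}{2\cosh m\omega},\qquad h_{21}=\frac{\gamma e^{mb}}{2\cosh m\omega'},\qquad h_{22}=\frac{\gamma e^{-mb}}{2\cosh m\omega'}.$$
Hence $\kappa=1-e^{-m\delta}$, and Lemma 5 gives the claimed regret.

It remains to bound the depth. We have $\omega'\le\omega+b$, and $\omega^2/2\le1/\gamma-1\le2/H$. Each $h_{ij}$ is therefore at least $\frac14\exp(-2m/\sqrt H-m\delta)$. By reflection, the same bound holds for exits at $-m$. Every state of a route must be visited on the way to at least one of its two exits. The depth is thus at most $1+\log4+L/2+1\le L$.

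*Part 3.* Let $m=\lfloor\min(n,L)/3\rfloor\ge2$ and $b=\delta/2$. The states are an absorbing state $z$ and the pairs $(j,\sigma)$, with a stage $0\le j<m$ and a sign $\sigma=\pm1$. Let $\mu_0$ be uniform on $(0,\pm1)$.

One action, *go*, advances the stage with probability $\eta$ and otherwise keeps it, where stage $m$ means $z$. It also redraws the sign independently, with mean $0$ in $M_1$ and mean $b$ in $M_2$. All other actions, *stop*, lead to $z$. Then $\delta(\tau_1,\tau_2)\le\delta$, and there are $2m+1\le n$ states.

Under *go*, stage $j$ is entered with discounted probability $2^{-j}$, and each sign has probability at least $1/4$. Thus $p\ge2^{-m-1}$, and the depth is at most $L$. The expected discounted time spent in stage $j$ is $2^{-j}H/2$.

Let $r$ equal $\sigma2^j$ for *go*, $-\sigma2^j/(|\mathcal A|-1)$ for *stop*, and $0$ in $z$. Along the trajectory that always goes, let $Y_t=\gamma^t2^{j_t}$ before absorption, and $Y_t=0$ afterwards. Since $\gamma(1+\eta)=1$, this is a supermartingale with $Y_0=1$. A policy that first stops at time $T\le\infty$ has return
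$$\sum_{t\le T}\sigma_tY_t-\frac{|\mathcal A|}{|\mathcal A|-1}\sigma_TY_T,$$
where the last term is zero if $T=\infty$.

By optional stopping, the last term has expected absolute value at most $2$. The sign $\sigma_t$ is independent of $Y_t\mathbf 1\{T\ge t\}$. In $M_2$, every policy therefore has value in $[-2,\Gamma+2]$, where
$$\Gamma=b\sum_{t\ge1}\mathbb EY_t=b\,(mH/2-1)\ge\delta mH/8.$$
Always going has value $\Gamma$ in $M_2$ and value $0$ in $M_1$. Always stopping has value $0$ in both.

Finally, let $R_2$ be the centred function $A_\varepsilon=\varepsilon r-B(\varepsilon r(s,\cdot))$, where $B$ is the MCE backup. Since $r$ has mean zero over the actions in each state, $0\le B(\varepsilon r(s,\cdot))=O(\varepsilon^2)$. This correction is a non-negative state cost that vanishes in $z$. By Lemma 1, the learner therefore weakly prefers always stopping to always going. As $\varepsilon\to0$, we have $A_\varepsilon/\varepsilon\to r$, so the demonstrator's normalised loss from this choice tends to at least $\Gamma/(\Gamma+4)$. A sufficiently small $\varepsilon$ proves the claim. ∎

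**Proof of Proposition 1.** Let two deterministic routes reach $g$ at times $k$ and $k+1$. In $g$, the agent may accept an offer that pays $-\theta$ at once and $1$ in the next step, after which it is absorbed. All other rewards are zero. Let
$$\theta=\frac{d(k+1)+d(k+2)}{d(k)+d(k+1)}.$$
The values of the offer on the two routes are $d(k+1)-\theta d(k)$ and $d(k+2)-\theta d(k+1)$. They sum to zero, and they are non-zero by the assumption on $d$. Accepting thus raises $U_2$ by $1/2$ on one route, and lowers it by $1/2$ on the other.

Under exponential discounting, the difference between accepting and declining has the same sign on both routes, for every reward. One of the routes therefore gives regret $1/2$. ∎
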